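# Which closed sums force norm convergence of random products of projections onto subspaces?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C_1,\dots,C_N$ be closed linear subspaces of a real Hilbert space. Bauschke proved that all random products of the associated relaxed projections converge in norm if $\sum_{j\in J}C_j^\perp$ is closed for every set $J$ of indices. We determine exactly which collections of these closedness assumptions still guarantee this conclusion. The criterion is a connectivity property of a finite graph; whenever it fails, we construct a divergent product in $\ell_2$. Here is a special case:

> Let $S\subseteq\{2,\dots,N\}$. Closedness of the sums with $|J|\in S$ guarantees norm convergence of all random products if and only if $S$ contains one of any three consecutive integers in $\{2,\dots,N+1\}$.

The least number of closedness assumptions that suffices lies between $(\frac14-o(1))2^N$ and $(2^N+2)/3$.

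## 1. Introduction, facts, and notation

Let $C_1,\dots,C_N$ be closed linear subspaces of a real Hilbert space $X$, with projections $P_1,\dots,P_N$. Fix $\alpha_j\in\,]0,2[$ and put $T_j:=(1-\alpha_j)I+\alpha_jP_j$. The elements of $[N]:=\{1,\dots,N\}$ are called *letters*. A *random product* is a sequence
$$x_0\in X,\qquad x_{n+1}:=T_{r(n)}x_n,$$
in which every letter occurs infinitely often among the $r(n)$. Call $J\subseteq[N]$ *regular* if $\sum_{j\in J}C_j^\perp$ is closed. Regularity need not pass to subsets [12].

For unrelaxed projections, the closest earlier results are these.

**Amemiya and Ando [1]:** Random products converge weakly.

**Bauschke [2, Example 3.8]:** They converge in norm if every $J$ is regular ("innate regularity"). Relaxation is allowed.

**Paszkiewicz [11], Kopecká and Müller [9], Kopecká and Paszkiewicz [10]:** Without any assumption, norm convergence can fail, already for $N=3$.

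**Kopecká [8]:** Regularity of $[N]$ alone suffices for $N\le4$ but not for $N\ge5$. This answers a question of Deutsch and Hundal. She also shows that innate regularity is not necessary. Using Johnson graphs, she characterizes the tuples for which convergence persists when each $C_j$ is replaced by an arbitrary closed subspace of itself.

Innate regularity is also the hypothesis of the later results in [5, 4]. It consists of $2^N-N-1$ nontrivial conditions.

*Our aim is to decide, for every subcollection of these conditions, whether it guarantees norm convergence.*

Throughout, $\mathcal R$ is a family of subsets of $[N]$ that contains all sets with at most one element. Sets outside $\mathcal R$ are called *free*. A tuple $(C_1,\dots,C_N)$ is *$\mathcal R$-regular* if every member of $\mathcal R$ is regular; nothing is assumed about the free sets. We call $\mathcal R$ *sufficient* if all random products of all $\mathcal R$-regular tuples converge in norm.

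Section 2 sets up a graph, a limiting notion of orbit, and two tools for building counterexamples. Section 3 characterizes the sufficient families (Theorem 3.3) and gives examples.

Several ideas are borrowed. Following the set of subspaces near the current iterate is the method of [8]. Step 3 of Proposition 3.1 adapts Sakai's argument for quasi-periodic products [13]. Rotation by many small projections, separated time scales, and the alternating treatment of blocks in Proposition 3.2 come from [11, 9, 10].

We write $C_J:=\bigcap_{j\in J}C_j$ and $q_J(x):=\max_{j\in J}\operatorname{dist}(x,C_j)$, with $C_\varnothing=X$ and $q_\varnothing=0$. Direct computation gives
$$x-T_jx\in C_j^\perp,\qquad \|x-T_jx\|=\alpha_j\operatorname{dist}(x,C_j),\qquad \|x\|^2-\|T_jx\|^2=\alpha_j(2-\alpha_j)\operatorname{dist}(x,C_j)^2.\tag{1}$$

**Facts 1.1.**

(i) [3, Theorem 5.19] $J$ is regular if and only if $\operatorname{dist}(\cdot,C_J)\le\kappa q_J$ for some constant $\kappa$.

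(ii) [6] The powers of $P_N\cdots P_1$ converge pointwise in norm to the projection onto $C_{[N]}$.

(iii) [7] The nonzero entries of the adjacency matrix of the $N$-cube can be given signs so that the resulting matrix $H$ is symmetric and $H^2=NI$.

For an $\mathcal R$-regular tuple, $\kappa\ge1$ denotes a constant that works in (i) for all $J\in\mathcal R$.

## 2. Four tools

**Definition 2.1 (Tool 1: the graph of $\mathcal R$).** We define a graph $\Gamma$, whose vertices are called *active sets*, by induction on cardinality. Suppose the proper subsets of $B\subseteq[N]$ have been treated. A *spanning component* of $B$ is a component of the graph on the active proper subsets of $B$ whose members have union $B$.

The set $B$ is active if it is free and at least one of the following holds:

- $B\setminus\{j\}$ is free for some $j\in B$;
- $B$ has a spanning component.

An active $B$ is joined by a *short edge* to every active set $B\setminus\{j\}$ with $j\in B$. It is joined by a *long edge* to every member of each of its spanning components. We write $\Gamma_B$ for the subgraph induced on the active subsets of $B$.

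The next lemma is immediate from the definition.

**Lemma 2.2.** (i) *If $A\subseteq D$, $A$ is active, and all sets between $A$ and $D$ (inclusive) are free, then $D$ is active and connected to $A$ in $\Gamma_D$.*

(ii) *If a free set $B$ is the union of a connected family of active sets, then $B$ is active and connected to that family in $\Gamma_B$.*

**Definition 2.3 (Tool 2: paths).** An *orbit* is a finite sequence $x_0,\dots,x_m$ together with letters $j_n$ such that $x_{n+1}=T_{j_n}x_n$. Its *loss* is $\|x_0\|^2-\|x_m\|^2$.

Fix a nonprincipal ultrafilter on $\mathbb N$. In connection with paths, "$\lim$" and "almost all" refer to this ultrafilter. A *path* is a sequence $\pi=(\pi_k)$ of orbits whose losses have limit $0$; no boundedness is assumed. It is *moving* if $\lim\operatorname{diam}\pi_k\in\,]0,\infty]$. Its *alphabet* $\Lambda(\pi)$ is the set of letters used by almost all $\pi_k$.

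Choosing a segment of each $\pi_k$ gives a *subpath*. Choosing a position in each $\pi_k$ gives a *time* $t$, and $x_t$ denotes the corresponding sequence of points.

**Lemma 2.4.** *Suppose the tuple is $\mathcal R$-regular and an orbit with loss $\ell$ uses only letters from some $J\in\mathcal R$. Then its diameter is at most $2\kappa q_J(x)+2\sqrt\ell$, for each of its points $x$.*

*Proof.* Let $c$ be the projection of $x$ onto $C_J$. By (1), $\|x_n-c\|^2-\|x_n\|^2$ does not depend on $n$. Hence $\|x_n-c\|^2\le\|x-c\|^2+\ell$. ∎

Our counterexamples start as approximate orbits that may contain idealized moves. These moves will later be replaced by projections.

**Definition 2.5 (Tool 3: chains).** A tuple is *typed* if $X=\ell_2(\Omega)$ with $\Omega$ countable, each coordinate is assigned a subset of $[N]$ called its *type*, and the vectors of $C_j$ vanish on all coordinates whose type omits $j$.

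Let $X_A$ be the closed span of the coordinates of type $A$, and put $X^A:=\bigoplus_{D\supseteq A}X_D$. Thus $C_A\subseteq X^A$. An *$A$-normal* is a vector of $X^A$ orthogonal to $C_J$ for all $J\in\mathcal R$ with $J\supseteq A$. If $A$ is free, then every vector of $X_A$ is an $A$-normal.

A *link* from $u$ to $v$ has one of three forms.

- A *projection link* with label $\{j\}$ has $v\in C_j$ and $u-v\perp C_j$.
- A *reflection link* with an active label $A$ has $u,v\in C_A$. It comes with an $A$-normal $d$ such that $\langle d,u+v\rangle=0$ and $\langle d,v-u\rangle\ge0$.
- A *transfer link* with label $B$ comes with a long edge $\{A_0,B\}$, where $A_0\subsetneq B$, and with vectors $c$ and $e_A$ $(A\subseteq B)$ such that $\{u,v\}=\{c+e_{A_0},c+e_B\}$ and
$$e_A\in X_A,\qquad c+e_A\in C_A,\qquad c\perp e_A,\qquad\|e_A\|\text{ is independent of }A.\tag{2}$$

The *defect* of a reflection link is $\|v-u-d\|$. Other links have defect $0$.

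A *chain* is an infinite sequence of links, from $u_n$ to $v_n$, with two properties:

(a) All vectors occurring in the links are finitely supported, and each coordinate is involved in only finitely many links.

(b) For each $j$, infinitely many links have label $\{j\}$ and $\|v_n\|\ge1$.

Its *error* is the sum of all defects and all gaps $\|v_n-u_{n+1}\|$.

For a family $\mathcal K$, let $\mathcal K^\downarrow$ be the family of all subsets of its members.

**Lemma 2.6.** *Suppose $\mathcal K$ is a connected family of active sets and (2) holds for $A\in\mathcal K^\downarrow$. Then any two of the points $c+e_A$, $A\in\mathcal K$, are joined by at most $2^N$ links with labels in $\mathcal K$, without gaps or defects.*

*Proof.* A long edge gives a transfer link. A short edge $\{A,A\cup\{j\}\}$ gives a reflection link with label $A$ and $d=v-u$. Indeed, both ends of the edge are free, so each $J\in\mathcal R$ containing $A$ has a letter outside $A\cup\{j\}$. Hence $d\perp C_J$. ∎

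**Definition 2.7 (Tool 4: devices).** Let $B$ be free. A *device* for $B$ is a Euclidean space $Y$ with typed coordinates, together with a system of homogeneous linear equations in $(t,y)\in\mathbb R\times Y$ for each letter $j$. We call $t$ the *input*. The equations of $j$ always include the vanishing of the coordinates whose type omits $j$.

Let $Y_j$ be the space of solutions for $j$ with input $0$. We require, with a constant $M$:

(D1) $\operatorname{dist}(y,\bigcap_{j\in J}Y_j)\le M\max_{j\in J}\operatorname{dist}(y,Y_j)$ for all $y$ and all nonempty $J\in\mathcal R$.

(D2) For each $J\not\supseteq B$, there is $\sigma_J\in Y$ with $\|\sigma_J\|\le M$ such that $(1,\sigma_J)$ solves the equations of all $j\in J$.

Now take a typed tuple, $B$-normals $d_k$, devices $Y^k$ with a common $M$, and weights $\mu_k>0$ with $\sum_k\mu_k^2\|d_k\|^2\le1$. The *extension* is the following typed tuple in $X\oplus\bigoplus_kY^k$:
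$$\tilde C_j:=\{(x,(y^k)):\ x\in C_j,\ (\mu_k\langle d_k,x\rangle,y^k)\text{ solves the equations of }j\text{ in device }k\text{, for all }k\}.$$

**Lemma 2.8.** (i) *An extension of an $\mathcal R$-regular tuple is $\mathcal R$-regular. Old $A$-normals remain $A$-normals.*

(ii) *Consider a link whose label $A$ does not contain $B$, and put $\Phi x:=(\mu_k\langle d_k,x\rangle\sigma_A^k)_k$. It becomes a link of the extension after the following **adjustment**:*

- *for a projection link, add $\Phi v$ to both $u$ and $v$;*
- *for a reflection link, add $\Phi u$ to $u$ and $\Phi v$ to $v$;*
- *for a transfer link, add $\Phi c$ to $c$.*

*The endpoints and the defect each change by at most $\|\Phi u\|+\|\Phi v\|$.*

*Proof.* (i) The second statement holds because $(x,y)\in\tilde C_J$ implies $x\in C_J$.

For the first, let $J\in\mathcal R$ and let $(x,y)$ be within $\delta$ of each $\tilde C_j$, $j\in J$. The projection of $x$ onto $C_J$ is the first component of a vector in $\tilde C_J$. This follows from (D2) if $J\not\supseteq B$; if $J\supseteq B$, all its inputs vanish. After subtracting that vector, we have $\|x\|\le\kappa\delta$.

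By (D2) for singletons, $y$ is now within $(1+M(\kappa+1))\delta$ of $\bigoplus_kY^k_j$, for each $j\in J$. Squaring (D1) and summing over $k$ shows that $(x,y)$ is within $O(\delta)$ of $\tilde C_J$.

(ii) The required memberships follow from (D2). The inner product conditions persist because the added vectors are orthogonal to $X$. For a transfer link, note also that $d_k\in X^B$ is orthogonal to $e_D$ for every $D\subseteq A$. ∎

An extension may be carried out in two stages. Thus (ii) also adjusts a link that already respects some of the devices to the remaining ones.

## 3. The main result

**Proposition 3.1.** *Suppose the tuple is $\mathcal R$-regular and $\pi$ is a moving path with alphabet $B$. Then some component $\mathcal K(\pi)$ of $\Gamma_B$ has union $B$ and contains every free set that is the alphabet of a moving subpath of $\pi$.*

*Proof.* For a time $t$, put
$$A(t):=\{j\in B:\lim\operatorname{dist}(x_t,C_j)=0\}.$$
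By (1), the largest step length in $\pi_k$ has limit $0$, so $A(t)=A(t+1)$. Also, $A(t)$ contains the letter of any step that starts or ends at $t$. We first observe:

$(*)$ If a moving subpath $\sigma$ contains $t$, then it has a moving subpath $\sigma_0$ such that $\Lambda(\sigma_0)\subseteq A(t)$ and all sets between these two are free.

To see this, choose $\delta>0$ smaller than $\lim\operatorname{dist}(x_t,C_j)$ for all $j\in B\setminus A(t)$. Let $\sigma_0$ consist of the maximal segments of $\sigma$ around $t$ that stay within $\delta$ of $x_t$. This subpath is moving, because the step lengths tend to $0$, and its letters lie in $A(t)$. Lemma 2.4 shows that no intermediate set belongs to $\mathcal R$.

In particular, $B$ contains a free set, so $|B|\ge2$. We proceed by induction on $|B|$. Call a subpath *proper* if it is moving and its alphabet is not $B$. The induction hypothesis, $(*)$, and Lemma 2.2(i) give:

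$(**)$ If a proper subpath $\sigma$ contains $t$, then $A(t)$ is active and connected to $\mathcal K(\sigma)$ in $\Gamma_B$.

*Step 1. The case $B\in\mathcal R$.* By Lemma 2.4, there is $\delta>0$ such that $q_B>\delta$ throughout $\pi_k$, for almost all $k$. Put $\theta:=1/(4\kappa)$. For each point $x$ of such an orbit, choose $\rho(x)\in\{\delta,\theta\delta,\dots,\theta^N\delta\}$ so that $]\theta\rho(x),\rho(x)]$ contains none of the numbers $\operatorname{dist}(x,C_j)$, $j\in B$. Set
$$J(x):=\{j\in B:\operatorname{dist}(x,C_j)\le\theta\rho(x)\}\subsetneq B.$$
For a time $t$, let $\rho(t)$ and $J(t)$ be the values taken for almost all $k$.

Let $\sigma$ be the maximal subpath around $t$ that uses only letters of $J(t)$. It adjoins a step whose letter is outside $J(t)$, so its limiting diameter is at least $\rho(t)$. If a set between $\Lambda(\sigma)$ and $J(t)$ belonged to $\mathcal R$, Lemma 2.4 would bound that diameter by $\rho(t)/2$. So all these sets are free. Hence $\Lambda(\sigma)\in\mathcal K(\sigma)$, and $J(t)$ is active and connected to it. By $(**)$, $J(t)$ and $A(t)$ lie in the same component of $\Gamma_B$.

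It follows that $J(t)$ and $J(t+1)$ lie in the same component, for every time $t$. Therefore, for almost all $k$, all sets $J(x)$ along $\pi_k$ lie in a single component. Otherwise, choosing an offending position in each $\pi_k$ would give an offending time.

There are finitely many components, so the same one occurs for almost all $k$. It contains every $A(t)$, and thus has union $B$. By $(**)$, it contains $\mathcal K(\sigma)$ for every proper $\sigma$. A moving subpath with a free alphabet is proper, so this case is settled.

*Step 2. Suppose $B$ is free and some path with alphabet $B$ has a proper subpath $\sigma$. Then $B$ is active. If $\Lambda(\sigma)$ is free, it is connected to $B$ in $\Gamma_B$.*

Enlarge $\sigma$ to a maximal subpath $\sigma'$ whose alphabet is not $B$. Then $\Lambda(\sigma')=B\setminus\{b\}$ for some $b$, and $\sigma'$ adjoins a step with letter $b$ at a time $t$. Thus $b\in A(t)$. By $(*)$, there is $A\in\mathcal K(\sigma')$ with $A\cup\{b\}$ free.

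The family $\mathcal K(\sigma')\cup\{A\cup\{b\}\}$ is connected and has union $B$. It contains $\Lambda(\sigma)$ if that set is free. Now apply Lemma 2.2(ii).

*Step 3. The case of free $B$.* If $B$ is active, its component has the required properties by Step 2. Suppose it is not active. Then all sets $B\setminus\{b\}$, $b\in B$, belong to $\mathcal R$, and no path with alphabet $B$ has a proper subpath.

Below, $K$ denotes varying constants that depend only on the tuple and the $\alpha_j$. Every orbit that uses exactly the letters of $B$ and has loss $\ell$ satisfies
$$q_B(x_0)^2\le K\ell.\tag{3}$$
Otherwise, scaling would give a path with alphabet $B$ and $\operatorname{dist}(x_0,C_j)=1$ for some $j\in B$. Its part before the first use of $j$ would be proper.

Cut such an orbit successively into $m\ge1$ shortest pieces that use all letters of $B$, and a remainder that does not. Let $y_0,\dots,y_m$ be the endpoints of the pieces, and put $a_i:=q_B(y_i)$. By (3), $\sum_{i<m}a_i^2\le K\ell$.

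A piece consists of steps with letters in some $B\setminus\{b\}$, followed by one step with letter $b$. The first part stays within $2\kappa a_i$ of $y_i$, and its displacement is orthogonal to $C_{B\setminus\{b\}}$. The last step has length at most $2(1+2\kappa)a_i$ and is orthogonal to $C_b$. Consequently,
$$|\langle y_{i+1}-y_i,z\rangle|\le Ka_i\,q_B(z)\qquad(z\in X).$$
Choose $p<m$ with $a_p$ minimal. Summing with $z=y_p$ gives $|\langle y_i-y_p,y_p\rangle|\le K\ell$ for all $i\le m$. Hence
$$\|y_i-y_p\|^2=\|y_i\|^2-\|y_p\|^2-2\langle y_i-y_p,y_p\rangle\le K\ell.$$
The piece starting at $y_i$ has diameter at most $Ka_i$, and the remainder has diameter at most $Ka_m\le Ka_{m-1}$. So the whole orbit has diameter at most $K\sqrt\ell$. This contradicts the assumption that $\pi$ is moving. ∎

The converse rests on the removal of one label from a chain.

**Proposition 3.2.** *Suppose a typed $\mathcal R$-regular tuple has a chain of finite error $\eta$. Let $B$ be an active set that is not properly contained in any label, and let $\varepsilon>0$. Then some typed $\mathcal R$-regular tuple has a chain of error at most $2\eta+\varepsilon$, each of whose labels is an old label other than $B$ or a proper subset of $B$.*

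*Proof.* We replace each link with label $B$ by finitely many links of an extension, and adjust all other links by Lemma 2.8(ii).

By property (a), the support of each normal $d_k$ used below meets only finitely many old links. Adjusting the old links therefore costs arbitrarily little if each $\mu_k$ is below a bound fixed in advance. We impose these bounds, as well as $\sum\mu_k^2\|d_k\|^2\le1$. The numbers $\varepsilon_k>0$ have a sufficiently small sum.

A replacement will involve only the coordinates of the link it replaces, its own new coordinates, and the devices whose normals meet these coordinates. So (a) persists. Property (b) persists because adjustment does not decrease norms.

**Case A: $B$ has a spanning component.** Number the links with label $B$ by $k$. We omit this index where possible.

*Step A1. Parametrization.* Choose a spanning component $\mathcal K$ and $A_0\in\mathcal K$. For a transfer link, $A_0$ must be the smaller end of its edge. We define points
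$$x(s,A)=c+sh+e_A(s)\in C_A\qquad(0\le s\le1,\ A\in\mathcal K^\downarrow),$$
with $x(0,A_0)=u$ and $x(1,A_0)=v$, and a $B$-normal $d$:

| Link | $c$ | $h$ | $d$ | $e_A(s)$ |
|---|---|---|---|---|
| reflection | $u$ | $v-u$ | as given | $0$ |
| transfer from $c_0+e_B$ | $c_0+e_B$ | $-e_B$ | $-e_B$ | $se_A$ |
| transfer to $c_0+e_B$ | $c_0$ | $e_B$ | $e_B$ | $(1-s)e_A$ |

In each case $c,h,d\in X^B$, $\langle d,h\rangle\ge0$, and the defect is $\|h-d\|$. The function
$$E(s):=2s\langle d,c\rangle+s^2\langle d,h\rangle+\|e_A(s)\|^2$$
is convex, independent of $A$, and has $E(0)=E(1)$. Hence $E(s)\le E(0)$.

*Step A2. The device.* Let $m=m_k$ be the largest cardinality of a member of $\mathcal K$. Choose a letter $p$ in a member $A_p$ of this cardinality. For $j\in B\setminus\{p\}$, choose an inclusion-maximal member $A_j$ of $\mathcal K$ containing $j$. The device has the following coordinates:

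- $y_j$ for $j\in B\setminus\{p\}$, of type $[N]$;
- $z_{j,A}$ and $w_A$ for $j\in B\setminus\{p\}$ and $A\in\mathcal K^\downarrow$, of type $A$;
- $z_{p,A}$ for $A\subseteq B$ with $|A|\le m$, of type $A$.

Besides the type conditions, the equations are
$$y_j=\sum_Az_{j,A}\quad\text{for the letter }j\in B\setminus\{p\},\qquad t-\sum_jy_j=\sum_Az_{p,A}\quad\text{for the letter }p.$$
Only finitely many such devices exist, so (D1) holds uniformly. For (D2), take $\sigma_J=0$ if $p\notin J$. Otherwise, take $y_i=1$ for one $i\in B\setminus J$ and let all other coordinates vanish.

Let $f_j$ be the unit vector of the coordinate $y_j$. If $J\in\mathcal R$ contains $A_j$, it does so properly, and so all $z_{j,A}$ vanish on $\tilde C_J$. This also holds for $j=p$. Therefore
$$f_j\text{ is an }A_j\text{-normal }(j\ne p),\qquad\mu d-\sum_jf_j\text{ is an }A_p\text{-normal}.\tag{4}$$

*Step A3. The new points.* Say that a device $l\ne k$ is *carried* if $m_l\ge m_k$. We first work in the extension by device $k$ and the carried devices.

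For $A\in\mathcal K^\downarrow$ and $y=(y_j)$, let $Z(s,y,A)$ have old component $x(s,A)$. In device $k$, give it the coordinates
$$y_j,\qquad z_{j,A}=y_j\ (j\ne p),\qquad z_{p,A}=\mu\langle d,c+sh\rangle-\sum_jy_j,\qquad w_A\ge0.$$
In each carried device $l$, put $z_{p_l,A}=\mu_l\langle d_l,c+sh\rangle$. All other new coordinates vanish. Since $d_l\perp e_A(s)$ for every $l$, this point satisfies the equations of all letters of $A$.

Writing $z$ for the vector of all its $z$-coordinates, we determine $w_A$ by
$$E(s)+\|y\|^2+\|z\|^2+w_A^2=E(0)+\varepsilon_k^2.\tag{5}$$
This is possible if $y$ and the weights are small enough. By (a), it places only finitely many bounds on each weight, and these can be fixed in advance. The points $Z(0,0,A_0)$ and $Z(1,0,A_0)$ are at distance $\varepsilon_k$ from $u$ and $v$, respectively.

For fixed $s$ and $y$, the points $Z(s,y,A)$ satisfy (2) with common part $c+sh+y$. So Lemma 2.6 lets us change $A$ within $\mathcal K$ without error.

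*Step A4. The new links.* Choose an integer $n=n_k$ so large that (5) is solvable whenever all $|y_j|\le1/(n\mu)$. Starting from $Z(0,0,A_0)$, perform the following round $n$ times.

1. Go to $A_p$. In one move, increase $s$ by $1/n$ and change every $y_j$ from $0$ to $-1/(n\mu)$.
2. For each $j\in B\setminus\{p\}$ in turn, go to $A_j$ and reset $y_j$ to $0$.
3. Return to $A_0$.

Consider one of the moves from $Z=Z(s,y,A)$ to $Z'=Z(s',y',A)$, and put
$$d':=Z'-Z+(s'-s)(d-h).$$
This vector is $(s'-s)d+(y'-y)$ plus a vector of type $A$. By (4), it is an $A$-normal.

The old space $X^B$, the $y$-coordinates, and the coordinates of type $A$ are mutually orthogonal. Hence $\langle d',Z+Z'\rangle$ is the change in the left side of (5), which is $0$. Likewise, $\langle d',Z'-Z\rangle\ge(s'-s)^2\langle d,h\rangle\ge0$. So the move is a reflection link with label $A$ and defect $(s'-s)\|h-d\|$.

These defects add up to the old defect. The gaps at the two ends grow by at most $2\varepsilon_k$ in total.

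It remains to adjust the new links to the devices $l$ with $m_l<m_k$. The cost is at most
$$\text{const}(N)\,n_k\sum_{l:\,m_l<m_k}\mu_l\max_{0\le s\le1}|\langle d_l,c+sh\rangle|.$$
Choose the pairs $(\mu_k,n_k)$ in order of decreasing $m_k$. When $\mu_l$ is chosen, the finitely many relevant $n_k$ are already known, so the total cost can be made arbitrarily small. This settles Case A.

**Case B: $B$ has no spanning component.** Then all links with label $B$ are reflection links, and $B':=B\setminus\{p\}$ is free for some $p\in B$. In particular, $|B'|\ge2$.

*Step B1. Subdivision.* If such a link has $\langle d,v-u\rangle=0$, then $\|v-u\|$ is at most its defect. We delete it without increasing the error.

Otherwise, put $\rho:=\langle d,v-u\rangle^{1/2}$. Adjoin a new unit coordinate vector $e$ of type $B$ to the space and to each $C_j$, $j\in B$. Doing so for all these links preserves $\mathcal R$-regularity and all links. Define maps on $\mathbb R^2$ by
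$$F(a,b):=\tfrac12\big(a(v-u)+b\rho e\big),\qquad G(a,b):=\tfrac12\big(ad+b\rho e\big).$$
Then $\langle F\xi,G\xi'\rangle=\frac{\rho^2}4\langle\xi,\xi'\rangle$.

Take $n\ge3$ and $\xi_0:=(-1,0)$. For $1\le i\le n$, let $\xi_i$ be the projection of $\xi_{i-1}$ onto the line at angle $i\pi/n$. Thus $\xi_n=(\cos^n(\pi/n),0)$ and $\sum_i\|\xi_i-\xi_{i-1}\|\le\pi$. Put
$$c_i:=\tfrac12(u+v)+F\xi_i,\qquad h_i:=F(\xi_{i-1}-\xi_i),\qquad d_i:=G(\xi_{i-1}-\xi_i).$$
We temporarily replace the link by $n$ *pieces*. Piece $i$ leads from $c_i+h_i$ to $c_i$ and has defect $\|h_i-d_i\|$. These defects total at most $\pi/2$ times the old one, and $c_n\to v$ as $n\to\infty$. So we can keep the error below $2\eta+\varepsilon/2$.

Number all pieces by $k$. Each has a $B$-normal $d$ and satisfies
$$c,h\in C_B,\qquad\langle d,c\rangle=0,\qquad\gamma:=\langle d,h\rangle>0.$$

*Step B2. The device.* Piece $k$ receives a device with a parameter $\lambda=\lambda_k\in\,]0,1]$. Its space is
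$$Y=\Big\{(g,y,z)\in\mathbb R\times\mathbb R^{B'}\times\mathbb R^{B'}:\sum_iy_i=0\Big\},$$
with any orthonormal coordinates, all of type $[N]$. The equations are
$$y_i=\lambda g,\ z_i=0\ \text{ for }i\in B';\qquad g=t\ \text{ for }p;\qquad g=\sum_iz_i\ \text{ for each letter outside }B.$$

Suppose $J$ omits some $i_0\in B'$. We can then satisfy the equations of $J$ in the following order:

1. Set $g=t$ if $p\in J$.
2. Set $y_i$ and $z_i$ for $i\in J\cap B'$.
3. Use $y_{i_0}$ and $z_{i_0}$ to correct the two sums.

This changes a vector by at most a constant times its largest residual, uniformly in $\lambda$. It gives (D1) and (D2) for these $J$. Whenever $p\notin J$, we can take $\sigma_J=0$, which completes (D2).

Finally, suppose $B'\subseteq J\in\mathcal R$. Since $B'$ and $B$ are free, $J$ has a letter outside $B$. The residuals therefore bound first $z$, then $g$, and then $y$, uniformly in $\lambda$. This completes (D1).

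*Step B3. The new links.* We first work in the extension by device $k$ alone. Let $f$ be the unit vector of $g$. Put $s_i:=(1+\mu^2\gamma)^{-i}$, and choose $r=r_k\ge1$ with $s_r\|h\|\le\varepsilon_k$.

For $1\le i\le r$, the vector
$$V_i:=c+s_ih+\mu\gamma s_if$$
belongs to $\tilde C_p$, and $\mu d-f\perp\tilde C_p$. So there is a projection link with label $\{p\}$ that ends at $V_i$ and starts at
$$V_i+\mu\gamma s_i(\mu d-f)=c+s_{i-1}h+(s_{i-1}-s_i)(d-h).$$

After this link, project cyclically with the letters of $B'$. These projections fix $c+s_ih$ and act in $Y$ as the projections onto the $Y_j$, $j\in B'$. Since $\lambda>0$, these subspaces intersect only in $0$. By Fact 1.1(ii), finitely many steps bring us within $\varepsilon_k/r$ of $c+s_ih$.

We have replaced the piece by a finite number $n_k$ of projection links, creating gaps of total size at most $\|h-d\|+2\varepsilon_k$. Note that $r_k$ does not depend on $\lambda_k$.

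*Step B4. The other devices.* Call two distinct pieces *neighbours* if the supports of their vectors meet. Each piece has finitely many neighbours. We can therefore split the indices into consecutive finite blocks so that neighbours lie in equal or adjacent blocks. Let $\prec$ put all odd-numbered blocks before all even-numbered blocks, and otherwise keep the natural order.

Along the links of piece $k$, a device $l\ne k$ has input $t_l=\mu_l\langle d_l,c+s_ih\rangle$. This vanishes unless $l$ is a neighbour. Put
$$R_{kl}:=\max_{0\le s\le1}|\langle d_l,c+sh\rangle|.$$
To obtain a link of the full extension, it suffices to add to both endpoints, for each neighbour $l$, a vector of $Y^l$ that solves the equations of the current letter. We choose it as follows.

- If $k\prec l$, add $(t_l,0,0)$ at the letter $p$, and $0$ at the letters of $B'$. This costs at most $2r_k\mu_lR_{kl}$.
- If $l\prec k$, add $(t_l,y,0)$ at every link. At the letter $p$, take $y=0$. At a letter $j\in B'$, take $y_j=\lambda_lt_l$, give one other entry the opposite value, and let the rest vanish. The $s_i$ are monotone, so $t_l$ has total variation at most $2\mu_lR_{kl}$. The cost is at most $(4+3n_k\lambda_l)\mu_lR_{kl}$.

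First choose all $\mu_l$, and hence all $r_l$. Treat the odd blocks before the even ones, each in increasing order. This makes the terms $2r_k\mu_lR_{kl}$ and $4\mu_lR_{kl}$ arbitrarily small in total.

Then choose all $\lambda_l$, and hence all $n_l$. Treat the even blocks before the odd ones, each in decreasing order. This does the same for the terms $3n_k\lambda_l\mu_lR_{kl}$.

Each choice is subject to finitely many upper bounds, all known when it is made. This settles Case B. ∎

As in [2], a *full word* is a finite product of $T_1,\dots,T_N$ in which every factor occurs.

**Theorem 3.3.** *Fix $\alpha_1,\dots,\alpha_N\in\,]0,2[$, and let $\Gamma$ be the graph of $\mathcal R$. The following are equivalent.*

(i) *No component of $\Gamma$ has union $[N]$.*

(ii) *For every $\mathcal R$-regular tuple of closed subspaces of a real Hilbert space, there is $K<\infty$ such that*
$$\|x-Wx\|^2\le K\big(\|x\|^2-\|Wx\|^2\big)\qquad\text{for all }x\text{ and all full words }W.$$

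(iii) *For every such tuple, every random product converges in norm to the projection of $x_0$ onto $C_{[N]}$.*

*If* (i) *fails, then some $\mathcal R$-regular tuple in $\ell_2$ has a random product that does not converge in norm.*

*Proof.* (i)⇒(ii): Otherwise, scaling gives vectors $x_k$ and full words $W_k$ with $\|x_k-W_kx_k\|=1$ and losses tending to $0$. Their orbits form a moving path with alphabet $[N]$. By Proposition 3.1, this contradicts (i).

(ii)⇒(iii): Put $a:=\lim_n\|x_n\|^2$. For each $n$ and all large $m$, the word leading from $x_n$ to $x_m$ is full. Hence $\|x_n-x_m\|^2\le K(\|x_n\|^2-a)$, and $(x_n)$ is a Cauchy sequence. By (1), its limit lies in $C_{[N]}$ and differs from $x_0$ by a vector orthogonal to $C_{[N]}$.

It remains to prove the last statement, which also gives (iii)⇒(i). Let $\mathcal K$ be a component with union $[N]$, and fix $A_0\in\mathcal K$. Take an orthonormal basis $(e_{n,A})_{n\ge1,\,A\subseteq[N]}$, where $e_{n,A}$ has type $A$. Let $C_j$ be the closed span of the $e_{n,A}$ with $j\in A$. For these coordinate subspaces, every $J$ is regular.

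For each $n$ in turn, use Lemma 2.6 with $c=0$ to travel from $e_{n,A_0}$ through all $e_{n,A}$, $A\in\mathcal K$, and back. At $e_{n,A}$, insert the stationary projection links with labels $\{j\}$, $j\in A$. Then pass to $e_{n+1,A_0}$ by a reflection link with label $A_0$ and $d=v-u$. This is a chain of error $0$.

Apply Proposition 3.2 to all active sets, in order of decreasing cardinality. We obtain an $\mathcal R$-regular tuple in $\ell_2$ and a chain of error less than $1/4$ that consists of projection links only. Let its labels be $\{j_n\}$, $n\ge1$.

Since $\|T_j^m-P_j\|\le|1-\alpha_j|^m$, there are $m_n\ge1$ with $\|T_{j_n}^{m_n}u_n-v_n\|\le2^{-n-2}$. Put $x_0:=u_1$ and $x_n:=T_{j_n}^{m_n}x_{n-1}$. By (b), this is a subsequence of a random product. By nonexpansivity,
$$\|x_n-v_n\|\le\beta<\tfrac12\qquad\text{for all }n,$$
with a constant $\beta$.

Thus $(v_n)$ is bounded, and by (a) it tends weakly to $0$. A norm limit of $(x_n)$ would therefore have norm at most $\beta$. By (b), it would also have norm at least $1-\beta$, which is impossible. ∎

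**Example 3.4 ("Every third size").** Let $S\subseteq\{2,\dots,N\}$ and $\mathcal R:=\{J:|J|\in S\cup\{0,1\}\}$. *Then $\mathcal R$ is sufficient if and only if $S$ contains one of any three consecutive integers in $\{2,\dots,N+1\}$.*

*Proof.* Suppose $S$ omits $k-1$, $k$, and $k+1$, where $3\le k\le N$. If $k=N$, then $[N]$ is active. If $k<N$, the sets of sizes $k$ and $k+1$ are active and form a connected family with union $[N]$.

Conversely, suppose $S$ omits no such triple. We show by induction on cardinality that $\Gamma$ has no edges. If the proper subsets of $B$ carry no edges, then neither $B$ nor any of its subsets has a spanning component. A short edge below $B$ would then require three consecutive free sizes. Similarly, $[N]$ is not active, since that would require the sizes $N-1$ and $N$ to be free. ∎

**Remark 3.5.** The choice $S=\varnothing$ recovers the threshold between two and three subspaces [9]. The choice $S=\{N\}$ recovers the threshold between four and five [8]. The choice $S=\{N-1,N-4,\dots\}$ gives a convergence theorem that does not assume $C_1^\perp+\dots+C_N^\perp$ to be closed.

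**Example 3.6 ("Three subspaces").** Pairs are never active. So, for $N=3$, the family $\mathcal R$ is sufficient exactly when it contains $\{1,2,3\}$ or all three pairs. In particular, closedness of the three pairwise sums forces norm convergence, while closedness of only two does not.

**Example 3.7 ("Long edges matter").** Let $N=8$, and let the free sets be
$$12,\quad123,\quad1234,\quad1235,\quad1236,\quad1237,\quad123456,\quad1234568.$$
All but the first are active. The short edges form two components, which omit $8$ and $7$, respectively. The long edge from $123456$ to $123$ joins them. Hence $\mathcal R$ is not sufficient.

**Corollary 3.8.** *Let $\nu(N)$ be the least number of sets of size at least two in a sufficient family. Then*
$$2^{N-2}-\frac12\binom N{\lfloor N/2\rfloor}-N-1\ \le\ \nu(N)\ \le\ \frac{2^N+2}3.$$

*Proof.* For the upper bound, use Example 3.4 with the sizes congruent to $N$ modulo $3$. The sum of the binomial coefficients over a residue class modulo $3$ is within $2/3$ of $2^N/3$.

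For the lower bound, let $\mathcal R$ be sufficient. We first adapt Huang's argument [7] to show that at most $2^{N-1}$ sets are active.

The matrix $H$ of Fact 1.1(iii) has trace $0$, so its eigenvalue $\sqrt N$ has multiplicity $2^{N-1}$. If more than $2^{N-1}$ sets were active, some corresponding eigenvector would be supported on them. Let $w\ne0$ be its restriction to a component $\mathcal K$ of $\Gamma$.

Cube edges between active sets are short edges, so $Hw=\sqrt N\,w$ on $\mathcal K$. Since $\|Hw\|^2=N\|w\|^2$, the vector $Hw$ vanishes off $\mathcal K$. By Theorem 3.3, some letter $j$ lies in no member of $\mathcal K$. But if $w(A)\ne0$, then $(Hw)(A\cup\{j\})=\pm w(A)\ne0$, a contradiction.

Next, let $z_k$ count the inactive free sets of size $k$, and let $r_k$ count the members of $\mathcal R$ of size $k$. Deleting any element from an inactive free set gives a member of $\mathcal R$. Double counting yields $z_k/\binom Nk\le r_{k-1}/\binom N{k-1}$, and hence
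$$z_k\le r_{k-1}+\max\Big\{0,\binom Nk-\binom N{k-1}\Big\}.$$
Summing over $k$ and adding the active sets and the members of $\mathcal R$, we get
$$2^N\le2^{N-1}+2|\mathcal R|+\binom N{\lfloor N/2\rfloor}.$$
Finally, discard the $N+1$ sets of size at most one. ∎

**Remark 3.9.** We have not determined the exact asymptotic size of $\nu(N)$. Also, Theorem 3.3 describes what follows from closedness assumptions alone. An individual tuple may have norm convergent random products for other reasons.
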